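# Approximation Schemes for the Unit Commitment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give approximation schemes for the unit commitment problem with heterogeneous units, start-up costs, minimum up and down times, hard capacities and convex generation costs. Both the number of units and the number of periods are part of the input. For bounded minimum down times, we compute a $(1+\varepsilon)$-optimal schedule in polynomial time, provided the positive marginal costs lie within a factor $N^{1/\log\log N}$ of each other, where $N$ is the input length. Without this proviso the time is quasi-polynomial. For arbitrary minimum down times and polynomially bounded data, we give a quasi-polynomial scheme whenever idling through a minimum down time is not much more expensive than a shortest run. This includes every fleet whose down times do not exceed its up times. Without such a condition, approximation within $T^{1-\varepsilon}$ over $T$ periods is NP-hard.

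## 1. Introduction

A power system operator must decide which generators to run in each period and how much each should produce. A generator which is off produces nothing, so the problem is governed by logical constraints. Bertsimas, Cory-Wright and Pauphilet [7] treat it as one instance of a general framework for such constraints, and use it to compare big-$M$ and ridge regularization. Their polynomial-time guarantee comes from rounding a Boolean relaxation. It is additive, grows with the number of fractional variables, and leaves feasibility aside.

In this work, we ask whether unit commitment can be solved efficiently to any prescribed relative accuracy when the fleet and the horizon are both large. We show that start-up costs, minimum up times, unequal capacities and convex costs together still admit an approximation scheme. Long minimum down times are the one feature of the model below which destroys approximability.

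### 1.1. Problem Formulation and Main Contributions

There are $n$ units and $T$ periods, with demands $D_t$. Unit $i$ has a capacity $u_i>0$, a no-load cost $c_i$, a start-up cost $s_i$, a minimum up time $L_i\in[T]$ and a minimum down time $\ell_i\in[T]$. Its generation cost $g_i$ is either $\frac12a_ix^2+b_ix$ or a nondecreasing convex piecewise linear function with $g_i(0)=0$. All data, including slopes and breakpoints, are nonnegative integers written in binary.

A *schedule* is the set $Z\subseteq[T]$ of periods in which a unit is on. Its *runs* are its maximal intervals, and $\nu(Z)$ is their number. Its *gaps* are the intervals between consecutive runs. It is *feasible* for unit $i$ if every run has at least $L_i$ periods and every gap has at least $\ell_i$ periods. Define the commitment and dispatch costs
$$C_i(Z)=c_i|Z|+s_i\nu(Z),\qquad G_S(D)=\min\Big\{\sum_{i\in S}g_i(x_i):\sum_{i\in S}x_i\ge D,\ 0\le x_i\le u_i\Big\},$$
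where the minimum of an empty set is $+\infty$. The problem is
$$\mathrm{OPT}=\min_{Z_1,\dots,Z_n\text{ feasible}}\ \sum_{i=1}^nC_i(Z_i)+\sum_{t=1}^TG_{S_t}(D_t),\qquad S_t=\{i:t\in Z_i\}.\tag{1}$$
This is the model of [7, Section 2.1.4], with start-up costs added and capacities constant in time. We assume $D_t\le\sum_iu_i$ for all $t$, so that (1) is feasible.

Let $N$ be the input length and $U$ the largest number in the input. Two further parameters appear in our results.

- The *price spread* is $\Delta=\lambda_{\max}/\lambda_{\min}\in[1,\infty]$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the supremum and infimum of the positive marginal costs. Both are set to $1$ if there are none.
- The *idling ratio* is
$$\kappa=\max\Big\{1,\ \max_{i:\,c_i>0}\frac{c_i(L_i+\ell_i-1)}{s_i+c_iL_i}\Big\}.$$
We always have $\kappa\le\max_i\ell_i$. If $\ell_i\le L_i$ for all $i$, then $\kappa\le2$.

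We prove three theorems. The first meets demands, capacities and up times exactly, and shortens only those down times which last at least $1/\varepsilon$ periods.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$ and an upper bound on $\kappa$. A deterministic algorithm computes a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ which is feasible when each $\ell_i$ is replaced by $\lceil(1-\varepsilon)\ell_i\rceil$. Its running time is*

- *$N^{O(1)}$ if $\Delta\le N^{1/\log\log N}$;*
- *$N^{O(\log\log N)}$ if $\Delta$ or $U$ is polynomial in $N$;*
- *$N^{O(\log^2N)}$ in all cases.*

**Corollary 1.2.** *Within the same time bounds, one can compute a feasible solution of (1) whose cost is at most*

*(a) $(1+\varepsilon)\mathrm{OPT}$, if the minimum down times are bounded by a constant;*

*(b) $\kappa(1+\varepsilon)\mathrm{OPT}$, for every instance, with an exponent independent of $\kappa$.*

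The second theorem respects minimum down times of any length exactly.

**Theorem 1.3.** *A deterministic algorithm computes a feasible solution of (1) of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $N^{O(1)}\exp\big(\mathrm{poly}(\kappa,1/\varepsilon,\log(nTU))\big)$.*

The third marks the limits of these results.

**Theorem 1.4.** *Let $\varepsilon\in(0,1)$. Unless P = NP, the following hold even with zero generation costs and polynomially bounded data.*

*(a) Problem (1) has no fully polynomial approximation scheme, even if all $\ell_i=1$.*

*(b) Problem (1) has no polynomial-time $T^{1-\varepsilon}$-approximation on instances with $\kappa=T$.*

*(c) If capacities may depend on the period, there is no polynomial-time $(1-\varepsilon)\ln T$-approximation, even if all $\ell_i=1$.*

### 1.2. Background and Literature Review

**Guarantees for unit commitment.** The single-unit problem is well understood, both algorithmically and polyhedrally [10, 13, 18]. Perspective cuts [9] give strong relaxations for many units. Bertsekas, Lauer, Sandell and Posbergh [6] showed that the relative duality gap vanishes as the number of comparable units grows with the horizon fixed. Bendotti, Fouilhoux and Rottner [4] proved strong NP-hardness, and our reductions from 3-Partition follow their lead.

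The closest positive result we know is due to Albers and Quedenfeld [1]. They study the analogous problem for servers in a data center, without minimum up or down times. Their approximation scheme takes time exponential in the number of server types. We know of no earlier scheme which allows both the number of distinct units and the horizon to grow.

**Techniques for approximation schemes.** We use several standard devices: shifted hierarchical grids [2, 15], dynamic programming indexed by cost [17], merging along a balanced tree [5], and separate treatment of expensive items [11]. Geometric approximation of cost functions is developed in [14]. Section 4 adapts the rounding of monotone profiles from unsplittable flow and its covering version [3, 16].

Two ingredients are specific to this work. The first is a decomposition in which every unit is assigned to its own time scale. The second is a small family of curves which represents all merit orders up to a relative error in cost and no error in capacity.

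### 1.3. Structure

Section 2 reduces (1) to a problem on a tree of time intervals. Section 3 proves Theorem 1.1 and Corollary 1.2. Section 4 proves Theorem 1.3. Theorem 1.4 is proved in Appendix A.

**Notation.** We write $[T]=\{1,\dots,T\}$, $x_+=\max\{x,0\}$ and $u(S)=\sum_{i\in S}u_i$. We assume that $1/\varepsilon\ge2$ is an integer. We prove ratios $1+O(\varepsilon)$ with absolute constants, which suffices after rescaling $\varepsilon$.

## 2. Framework

In this section, we discretize the marginal costs and then cut the horizon of each unit into independent blocks.

### 2.1. A Discrete Set of Prices

We can test whether $\mathrm{OPT}=0$ by keeping exactly the units with $c_i=s_i=0$ on throughout. Assume from now on that $\mathrm{OPT}>0$.

Then $\mathrm{OPT}\ge1/(2n^2)$. Indeed, a positive commitment cost is at least $1$. Otherwise, some demand exceeds the committed zero-cost capacity by at least $1$, so some unit exceeds its own zero-cost capacity by at least $1/n$.

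**Lemma 2.1.** *At the loss of a factor $1+3\varepsilon$, we may assume that*
$$g_i(x)=\sum_{j=0}^{J-1}(\lambda_{j+1}-\lambda_j)(x-q_{ij})_+\tag{2}$$
*for prices $0=\lambda_0<\dots<\lambda_J$ and quantities $0\le q_{i0}\le\dots\le q_{iJ}=u_i$. Here $J=O(\varepsilon^{-1}\log(2\min\{\Delta,nTU/\varepsilon\}))$, and all $q_{ij}$ are multiples of a number $\mu\ge1/\mathrm{poly}(nTU/\varepsilon)$.*

*Proof.* Let $\zeta=\varepsilon/(2n^3T)$ and $\lambda_1=\max\{\lambda_{\min},\zeta/U\}$. Set $\lambda_{j+1}=(1+\varepsilon)\lambda_j$ until $\lambda_J\ge\lambda_{\max}$. Let $q_{ij}$ be the largest output up to which the marginal cost of unit $i$ is at most $\lambda_j$. Formula (2) then rounds every marginal cost up to the next price. The resulting function lies between $g_i$ and $(1+\varepsilon)g_i+\zeta$.

Now round each $q_{ij}$ down to a multiple of $\mu=1/\lceil\lambda_J/\zeta\rceil$. This keeps $q_{iJ}=u_i$ and raises (2) by at most $\zeta$. No cost has decreased, and the total additive error is at most $2nT\zeta\le2\varepsilon\,\mathrm{OPT}$. ∎

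From here on, $\mathrm{OPT}$ refers to the costs (2). Write $q_j(S)=\sum_{i\in S}q_{ij}$. Loading units in order of marginal cost gives
$$G_S(D)=\sum_{j=0}^{J-1}(\lambda_{j+1}-\lambda_j)\big(D-q_j(S)\big)_+\quad\text{for }D\le q_J(S).\tag{3}$$

### 2.2. The Time Scale of a Unit

Let $\rho_i=s_i+c_iL_i$ be the cost of a shortest run. The *time scale* of unit $i$ is $\tau_i=\min\{T,\rho_i/c_i\}\ge1$, with $\tau_i=T$ if $c_i=0$. For every feasible schedule $Z$, the definitions give
$$c_i\tau_i\le\rho_i,\qquad\ell_i\le\kappa\tau_i,\qquad\rho_i\nu(Z)\le C_i(Z),\qquad\rho_i|Z|\le\tau_iC_i(Z).\tag{4}$$
To *fill* a gap is to keep the unit on during it. Filling a gap shorter than $\ell_i$ raises $C_i$ by at most
$$c_i(\ell_i-1)-s_i\le(\kappa-1)\rho_i.\tag{5}$$
Switching on more units never raises a dispatch cost. Everything below remains valid if $\kappa$ is merely an upper bound on the idling ratio.

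### 2.3. Decomposing the Horizon

A *ladder* is an increasing sequence of powers of two which starts at $1$ and ends at some $h_{\rm top}\ge T$. Fix a ladder and a shift $\sigma\in\{0,\dots,h_{\rm top}-1\}$. For each $h$ in the ladder, the *nodes of length $h$* are the nonempty sets $[T]\cap(\sigma+ph,\sigma+(p+1)h]$ with $p\in\mathbb Z$. Together with an artificial root, they form a tree whose leaves are the periods.

Assign to each unit a length $h_i>1$ from the ladder. The nodes of length $h_i$ are its *blocks*. A *cut* of unit $i$ is a pair of periods $(t,t+1)$ in different blocks. A set *approaches* this cut if it meets $[t-\ell_i+1,t+\ell_i]$.

A *pattern* of unit $i$ in a block $V$ is a set $P\subseteq V$ with two properties: every gap has at least $\ell_i$ periods, and every run shorter than $L_i$ contains a period of a cut. Its cost is
$$w_i(P)=C_i(P)+2\kappa\rho_i\cdot\#\{\text{cuts at the ends of }V\text{ which }P\text{ approaches}\}.$$
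Both $\emptyset$ and $V$ are patterns. With $\omega=5\kappa+\max_ih_i/\tau_i$, we have
$$w_i(P)\ge\rho_i\ \text{ for }P\ne\emptyset,\qquad w_i(V)\le\omega\rho_i.\tag{6}$$

A *plan* at a node $V$ chooses a pattern for each unit which has $V$ as a block. Its cost is the sum of the pattern costs. It *uses* the units whose patterns are nonempty. The *block problem* is to choose a plan at every node so as to minimize the total cost of the plans plus the dispatch costs.

**Lemma 2.2.** *(a) Every solution of the block problem can be converted in polynomial time into a feasible solution of (1) of no greater cost.*

*(b) Let $Z$ be feasible for unit $i$ and let $\sigma$ be uniformly random. Let $Z'$ be a feasible schedule, possibly depending on $\sigma$, all of whose periods lie within distance $2\kappa\tau_i$ of $Z$. Then $Z'\cap V$ is a pattern for every block $V$, and*
$$\mathbb E\Big[\sum_Vw_i(Z'\cap V)-C_i(Z')\Big]\le35\kappa^2\frac{\tau_i}{h_i}C_i(Z).$$

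*Proof.* (a) Take the union of the patterns of unit $i$. For each cut $(t,t+1)$ approached by the pattern of an adjacent block, add an interval of $\max\{L_i,2\}$ periods of $[T]$ which contains $t$ and $t+1$. Each added interval costs at most $2\rho_i$, and all runs now have at least $L_i$ periods.

Consider a remaining gap shorter than $\ell_i$, and the two periods which border it. They cannot belong to the same pattern. Nor can they belong to different patterns. In that case the left pattern would approach a cut between them, and the interval added at this cut would meet the gap.

So every short gap borders an added interval. Fill these gaps, of which there are at most two per added interval. By (5), the total expense per added interval is at most $2\rho_i+2(\kappa-1)\rho_i=2\kappa\rho_i$, which $w_i$ has already paid.

(b) Restricting $Z'$ to a block creates no new gap and shortens runs only at cuts. Each cut which $Z'$ approaches adds at most $s_i+4\kappa\rho_i\le5\kappa\rho_i$ to the cost.

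Such a cut lies in a fixed set of at most $|Z|+6\kappa\tau_i\nu(Z)$ positions, and each position is a cut with probability $1/h_i$. By (4), the expected excess is at most $5\kappa(1+6\kappa)(\tau_i/h_i)C_i(Z)$. ∎

## 3. An Efficient Approximation Scheme

We now prove Theorem 1.1. In this section, constants in running times may depend on $\varepsilon$ and on the bound on $\kappa$. Patterns are defined with the down times $\ell_i'=\lceil(1-\varepsilon)\ell_i\rceil$, while $\mathrm{OPT}$ refers to the original ones.

### 3.1. Aligning Schedules With a Tree of Bounded Degree

Let $r=\lceil78\kappa^2/\varepsilon^2\rceil$ and $k=2^r$. For an offset $o\in[r]$, take the ladder $1,2^o,2^{o+r},2^{o+2r},\dots$, ending at its first term above $T$. Each node has at most $k$ children. The depth is at most $d=\lceil\log_2(nT)\rceil+2$, and there are at most $2Td$ nodes.

Let $h_i'\le\tau_i<h_i$ be consecutive terms of the ladder. Then $\omega\le5\kappa+k$. Call a plan at $V$ *aligned* if each of its patterns is a union of children of $V$.

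**Lemma 3.1.** *For some $o$ and $\sigma$, the block problem has a solution with aligned plans and cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Choose $o$ and then $\sigma$ uniformly at random. If $2^m\le\tau_i<2^{m+1}$, then $h_i=2^{m+e}$ with $e$ uniform in $[r]$, and $h_i'=\max\{1,h_i/k\}$. Summing geometric series gives
$$\mathbb E[\tau_i/h_i]\le2/r,\qquad\mathbb E[(h_i'-1)/\tau_i]\le2/r.$$

Let $Z$ be the schedule of unit $i$ in an optimal solution. Take the union of the nodes of length $h_i'$ which meet $Z$, and fill the gaps shorter than $\ell_i'$. The result $Z'\supseteq Z$ is feasible for $\ell'_i$ and is a union of nodes of length $h_i'$. It lies within distance $2\kappa\tau_i$ of $Z$.

The first step shortens a gap by at most $2(h_i'-1)$. Hence a gap needs filling only if $\varepsilon\ell_i<2(h_i'-1)$. In total we add at most $4(h_i'-1)/\varepsilon$ periods per run. By (4),
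$$C_i(Z')\le\Big(1+\frac{4(h_i'-1)}{\varepsilon\tau_i}\Big)C_i(Z).$$
With Lemma 2.2(b), the expected relative increase in cost is at most $8/(\varepsilon r)+70\kappa^2/r\le\varepsilon$. ∎

### 3.2. Compressing the Merit Order

Guess $\Gamma$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$ among polynomially many powers of two. Lower each capacity just enough that $g_i(u_i)\le\Gamma$. This affects neither $\mathrm{OPT}$ nor Lemma 3.1. Set
$$\delta=\frac{\varepsilon}{6d},\qquad\eta=\frac{\varepsilon\Gamma}{nTd}.$$

A node must know the dispatch cost of the units committed above it. Their total capacity cannot be rounded, since any shortfall is infeasible. We therefore keep the capacity exactly and express the cost as a function of the *unused* capacity.

For $y\ge0$, define
$$K_i(y)=g_i\big((u_i-y)_+\big),\qquad(K\oplus K')(y)=\min_{0\le y'\le y}\big(K(y')+K'(y-y')\big).$$
Let $K_S=\bigoplus_{i\in S}K_i$, with $K_\emptyset=0$. Setting all curves to $+\infty$ for $y<0$, we have
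$$G_S(D)=K_S\big(u(S)-D\big).\tag{7}$$

Every $K_S$ belongs to the class $\mathcal K$ of convex piecewise linear functions $\mathbb R_+\to[0,n\Gamma]$ which eventually vanish and have slopes in $\{-\lambda_0,\dots,-\lambda_J\}$. Let $H$ be the number of *levels* $\beta_m=\eta(1+\delta)^m$, $m\ge0$, which are at most $n\Gamma$.

**Lemma 3.2.** *There is a polynomial-time map $K\mapsto K^\circ$ from $\mathcal K$ to itself with $K^\circ\le K\le(1+3\delta)K^\circ+\eta$, whose image has size at most*
$$F=\frac{n\Gamma}{\eta}\Big(\frac{3(H+J)}{\delta}\Big)^{\min\{H,J\}}.$$

*Proof.* For each level $\beta_m\le K(0)$, let $y_m$ be the point where $K(y_m)=\beta_m$, and let $-p_m$ be the right derivative of $K$ there. Then $p_0\le p_1\le\cdots$ are positive prices.

For each price $p$ in this sequence, take the first $m$ with $p_m=p$. The tangent of slope $-p$ is $y\mapsto\alpha-py$, where $\alpha=\beta_m+py_m$. Round $\alpha$ down to a multiple of $\delta\beta_m$. Let $K^\circ$ be the maximum of zero and these rounded tangents.

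*Accuracy.* Tangents lie below $K$, so $K^\circ\le K$. Suppose $K(y)\ge\eta$, and let $\beta_m$ be the largest level not exceeding $K(y)$. Then $y\le y_m$. The tangent of slope $-p_m$ passes through $(y_m,\beta_m)$ and was lowered by at most $\delta\beta_m$. Therefore
$$K^\circ(y)\ge(1-\delta)\beta_m\ge\frac{1-\delta}{1+\delta}K(y)\ge\frac{K(y)}{1+3\delta}.$$

*Counting.* There are at most $\binom{H+J}{J}\le(H+J)^{\min\{H,J\}}$ sequences $(p_m)$. Fix one. It determines the slopes and levels of at most $\min\{H,J\}$ tangents. We count their rounded intercepts from the steepest tangent downwards.

If the steepest tangent has level $\beta$, its intercept lies in $[0,n\Gamma]$ and has at most $3n\Gamma/(\delta\beta)$ rounded values.

Now take consecutive tangents with data $(p,\beta,y,\alpha)$ and $(p',\beta',y',\alpha')$, where $p<p'$. Since $y'<y$ and tangents lie below $K$,
$$\beta\le\alpha-py'\le\beta'.$$
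The rounded value of $\alpha'$ confines $y'=(\alpha'-\beta')/p'$ to an interval of length $\delta\beta'/p'$. It therefore confines $\alpha$ to an interval of length at most $2\beta'$. This leaves at most $3\beta'/(\delta\beta)$ rounded values of $\alpha$.

The product of these counts telescopes to at most $(3/\delta)^{\min\{H,J\}}n\Gamma/\eta$. ∎

We will round repeatedly. Suppose $\widetilde K$ is computed from the curves $K_i$, $i\in S$, by a tree of $\oplus$ operations and roundings. Suppose there are at most $d$ roundings on any root-to-leaf path, and $R$ in total. Then
$$\widetilde K\le K_S\le(1+\varepsilon)(\widetilde K+R\eta).\tag{8}$$
This follows by induction. The operation $\oplus$ is monotone and satisfies $(aK+b)\oplus(aK'+b')=a(K\oplus K')+b+b'$ for $a>0$. Moreover, $(1+3\delta)^d\le1+\varepsilon$.

### 3.3. A Short Menu of Plans

For an aligned plan at $V$ and a child $W$ of $V$, let $S_W$ be the set of units which the plan switches on in $W$.

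**Lemma 3.3.** *For each node $V$, one can compute in time $(NF)^{O(1)}$ a menu of aligned plans with the following property. For every aligned plan of cost $w$, the menu contains a plan of cost at most $(1+\varepsilon)w$ whose sets $S_W'$ satisfy*
$$G_{S'_W}\le(1+\varepsilon)G_{S_W}+5n\eta\quad\text{for every child }W.$$

*Proof.* Let $I$ be the set of units with block $V$, and let $m=\lceil k\omega/\varepsilon\rceil$. Put every aligned plan which uses at most $m$ units on the menu. Now consider a plan which uses more.

*Guesses.* Let $A$ consist of the $m$ used units with the largest $\rho_i$, and let $\rho^*=\min_{i\in A}\rho_i$. All other used units lie in $I'=\{i\in I\setminus A:\rho_i\le\rho^*\}$. For each child $W$, let the *spare* $i_W$ be a unit of largest capacity in $I'\setminus S_W$, if this set is nonempty. We enumerate $A$, the patterns on $A$ and the spares, which takes $n^{O(1)}$ guesses.

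Call an aligned plan *consistent* with a guess if:

- it has the guessed patterns on $A$ and uses no unit outside $A\cup I'$;
- in each child $W$ with a spare, $i_W$ is off and all units of $I'$ with larger capacity are on;
- in each child without a spare, all units of $I'$ are on.

These conditions constrain each unit separately. The given plan is consistent with the correct guess.

*Signatures.* Fix a balanced binary tree whose leaves are the units of $I$. The *signature* of a consistent plan has two entries for each child $W$ with a spare.

The first entry is the curve obtained by combining the $K_i$, $i\in S_W$, along the binary tree, rounding at every vertex. Units outside $S_W$ contribute the zero curve. The second entry is the integer
$$\sum_{i\in I'\cap S_W:\ u_i\le u_{i_W}}\lfloor u_i/\xi_W\rfloor,\qquad\text{where }\xi_W=\frac{\eta\,u_{i_W}}{n\Gamma}.$$

There are at most $(F(1+n^2\Gamma/\eta))^k$ signatures. The signature of a subtree is determined by those of its two halves. Dynamic programming therefore finds a cheapest consistent plan for each signature. In each such plan, switch all spares on throughout $V$, and put the result on the menu.

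*Guarantee.* Take the correct guess and the signature of the given plan. The plan found costs at most $w$. By (6), the spares add at most $k\omega\rho^*\le\varepsilon m\rho^*\le\varepsilon w$.

Let $R_W$ be the set of units on in $W$ before the spares are added. If $W$ has no spare, then $R_W=S_W$. Otherwise, equality of signatures and (8) give
$$K_{R_W}\le(1+\varepsilon)(K_{S_W}+2n\eta),\qquad u(R_W)\ge u(S_W)-n\xi_W.$$
Let the spare $i_W\notin R_W$ produce $n\xi_W=(\eta/\Gamma)u_{i_W}$. By convexity this costs at most $\eta$. By (7),
$$G_{S_W'}(D)\le\eta+K_{R_W}\big(u(R_W)+n\xi_W-D\big)\le\eta+K_{R_W}\big(u(S_W)-D\big)\le(1+\varepsilon)G_{S_W}(D)+5n\eta.\qquad∎$$

### 3.4. Overall Scheme

*Proof of Theorem 1.1.* We try all $o$, $\sigma$ and $\Gamma$, and return the best solution found. Consider the correct choice.

*Restricting to the menus.* Replace every plan in Lemma 3.1 by the menu plan of Lemma 3.3. The units on in a period form a disjoint union of at most $d$ sets, one for each ancestor which is a block. Splitting the demand among the ancestors as before shows that the new solution costs at most
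$$(1+\varepsilon)^2\mathrm{OPT}+5ndT\eta=(1+\varepsilon)^2\mathrm{OPT}+5\varepsilon\Gamma.$$

*A surrogate objective.* Given menu plans, set $\widetilde K=0$ at the root, and set $\widetilde K_W=(\widetilde K_V\oplus K_{S_W})^\circ$ for each child $W$ of a node $V$. Charge period $t$ the amount $\widetilde K_t(u(S_t)-D_t)$. Round each such charge and each plan cost up to a multiple of $\eta$. Call the total the *surrogate cost*.

By (8), the surrogate cost is at most the block cost plus $2Td\eta\le2\varepsilon\Gamma$. Its minimum is therefore at most $(1+\varepsilon)^2\mathrm{OPT}+7\varepsilon\Gamma\le11\Gamma$. Again by (8), a solution of surrogate cost $B$ has block cost at most $(1+\varepsilon)(B+\varepsilon\Gamma)$. Hence a minimizer of the surrogate cost has block cost $(1+O(\varepsilon))\mathrm{OPT}$, and Lemma 2.2(a) converts it into the required schedules.

*Minimizing the surrogate.* Let $B\le11\Gamma$ be a nonnegative multiple of $\eta$, and let $K$ be a curve which can reach the node $V$. Define $Y_V(K,B)\in\mathbb R$ as the least capacity from the proper ancestors of $V$ which allows its subtree to be completed at surrogate cost at most $B$, given $\widetilde K_V=K$. At a leaf,
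$$Y_t(K,B)=D_t+\min\{y\ge0:K(y)\le B\}.$$
At any other node,
$$Y_V(K,B)=\min\ \max_{W}\Big\{Y_W\big((K\oplus K_{S_W})^\circ,B_W\big)-u(S_W)\Big\}.$$
The minimum is over menu plans and budgets $(B_W)$ such that the rounded plan cost plus $\sum_WB_W$ is at most $B$. The minimum surrogate cost is the least $B$ with $Y_{\rm root}(0,B)\le0$.

*Running time.* There are at most $F$ curves, polynomially many budgets and at most $k$ children per node. All numbers have polynomial length. The time is therefore $(NF)^{O(1)}$. Since $1/\delta=O(\log N)$ and $H=O(\log^2N)$,
$$F\le N^{O(1)}(J+\log N)^{O(\min\{J,\log^2N\})}.$$
In the three cases of the theorem, Lemma 2.1 gives $J=O(\log N/\log\log N)$, $J=O(\log N)$ and $J=O(N)$, respectively. ∎

*Proof of Corollary 1.2.* For (a), take $\varepsilon<1/\max_i\ell_i$. Then $\ell_i'=\ell_i$, and $\kappa\le\max_i\ell_i$ is bounded.

For (b), apply (a) with all down times set to $1$. Then fill the gaps shorter than $\ell_i$. By (4) and (5), this multiplies each commitment cost by at most $\kappa$. ∎

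## 4. Exact Minimum Down Times

If a gap has exactly $\ell_i$ periods, its neighboring runs cannot be extended into it, and the alignment of Section 3.1 fails. We now leave switching times unrestricted. Instead, we create slack by keeping a cheap subset of the units on throughout a block.

We use the instance of Lemma 2.1, with the original capacities and down times. The ladder consists of consecutive powers of two. Let $h_i$ be the least power of two which is at least $35\kappa^2\tau_i/\varepsilon$. Then $\omega\le75\kappa^2/\varepsilon$, and the tree is binary with depth $O(\log(\kappa T/\varepsilon))$.

The *anchors* of a node $V$ of length $h$ are its two end periods and its periods divisible by $\lceil\varepsilon^2h/(70\kappa^2)\rceil$. There are at most $\gamma=\lfloor70\kappa^2/\varepsilon^2\rfloor+3$ of them. The *off-intervals* of a pattern $P$ are the maximal intervals of $V\setminus P$. A plan is *anchored* if every off-interval of every one of its patterns contains an anchor.

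**Lemma 4.1.** *For some $\sigma$, the block problem has a solution with anchored plans and cost at most $(1+\varepsilon)^2\mathrm{OPT}$.*

*Proof.* In an optimal solution, fill all gaps of unit $i$ shorter than $\varepsilon\tau_i$. By (4), this costs a factor of at most $1+\varepsilon$. Lemma 2.2(b), with $Z'=Z$, costs another factor $1+\varepsilon$ in expectation.

Each off-interval now contains an end of its block or has at least $\varepsilon\tau_i>\varepsilon^2h_i/(70\kappa^2)$ periods. In both cases it contains an anchor. ∎

For a plan at $V$ and $t\in V$, let $Q_j(t)$ be the sum of $q_{ij}$ over the units which the plan has on in period $t$.

**Lemma 4.2.** *For each node $V$, one can compute in time $\exp(\mathrm{poly}(\kappa,1/\varepsilon,\log(nTU)))$ a menu of plans with the following property. For every anchored plan of cost $w$, the menu contains a plan of cost at most $(1+\varepsilon)w$ in which $Q_j(t)$ is at least as large for all $j\in\{0,\dots,J\}$ and $t\in V$.*

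*Proof.* Consider an anchored plan. For a used unit $i$ and an anchor $a$, let $I_{ia}$ be the off-interval of $i$ whose first anchor is $a$, or the empty set if there is none. Then
$$Q_j(t)=\bar Q_j-\sum_aO_{ja}(t),\qquad\bar Q_j=\sum_{i\text{ used}}q_{ij},\qquad O_{ja}(t)=\sum_{i\text{ used}:\ t\in I_{ia}}q_{ij}.\tag{9}$$
The function $O_{ja}$ is nonincreasing as $t$ moves away from $a$. The same holds for the contribution of any subset of the units. Set
$$\theta=\varepsilon/\omega,\qquad m=2\gamma(J+1)\big(2+\lceil\theta^{-1}\ln(nU/\mu)\rceil\big),\qquad m'=m+2\gamma\lceil m/\theta\rceil.$$

*The menu.* For a set $M\subseteq V$ with $|M|\le m'$, the *$M$-signature* of an anchored plan consists of all $\bar Q_j$ and all $O_{ja}(t)$ with $t\in M$. It is additive over units, and its entries are multiples of $\mu$ in $[0,nU]$. Each unit has at most $(T+1)^{2\gamma}$ patterns to choose from.

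For every $M$ and every signature, dynamic programming over the units finds a cheapest anchored plan. These plans form the menu, and the time is as claimed.

*Marks.* Fix an anchored plan of cost $w$. Let $A$ consist of its $\lceil m/\theta\rceil$ used units with the largest $\rho_i$, or of all used units if there are fewer. Let $A'$ be the set of the other used units. Write $O_{ja}=E_{ja}+R_{ja}$, where $E_{ja}$ comes from $A$ and $R_{ja}$ from $A'$.

For each $j$ and $a$, mark $a$ and walk away from it in both directions. Mark a period whenever $R_{ja}$ falls below $1-\theta$ times its value at the previous mark. Positive values lie in $[\mu,nU]$, so there are at most $m$ marked triples $(j,a,t)$. If $t^*$ is the last mark on the walk from $a$ to $t$, then
$$(1-\theta)R_{ja}(t^*)\le R_{ja}(t).\tag{10}$$

*Creating slack.* Consider the linear program
$$\min_{x\in[0,1]^{A'}}\ \sum_{i\in A'}\rho_ix_i\quad\text{s.t.}\quad\sum_{i\in A':\ t\in I_{ia}}q_{ij}x_i\ge\theta R_{ja}(t)\quad\text{for all marked }(j,a,t).$$
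The point $x\equiv\theta$ is feasible, and an optimal vertex has at most $m$ fractional coordinates. Let $X$ be its support, with $X=\emptyset$ if $A'=\emptyset$. By the choice of $A$, any $m$ units of $A'$ have total $\rho_i$ at most $\theta\sum_{i\in A}\rho_i$. Hence, by (6),
$$\sum_{i\in X}\rho_i\le\theta\sum_{i\in A'}\rho_i+\theta\sum_{i\in A}\rho_i\le\theta w.$$

Switch the units of $X$ on throughout $V$. This adds at most $\omega\theta w=\varepsilon w$ to the cost. It leaves $\bar Q_j$ and $E_{ja}$ unchanged. It replaces $R_{ja}$ by a function $R'_{ja}$ which is at most $(1-\theta)R_{ja}$ at every mark of $(j,a)$.

*Domination.* Let $M$ consist of all marked periods and all periods of $V$ immediately outside an interval $I_{ia}$ with $i\in A$. Then $|M|\le m'$. Take the menu plan with the same $M$-signature as the modified plan. It costs at most $(1+\varepsilon)w$. Denote its functions by $O''_{ja}$.

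Fix $j$, $a$ and $t$. Let $t'$ be the last element of $M$ on the walk from $a$ to $t$. Then $E_{ja}(t')=E_{ja}(t)$, and $t^*$ lies between $a$ and $t'$. Monotonicity and (10) give
$$O''_{ja}(t)\le O''_{ja}(t')=E_{ja}(t')+R'_{ja}(t')\le E_{ja}(t)+R'_{ja}(t^*)\le E_{ja}(t)+R_{ja}(t)=O_{ja}(t).$$
The claim follows from (9). ∎

*Proof of Theorem 1.3.* Replace each plan in Lemma 4.1 by the menu plan of Lemma 4.2. No quantity $q_j(S_t)$ decreases, so by (3) no dispatch cost increases. Thus, for some $\sigma$, the menus contain a solution of cost at most $(1+\varepsilon)^3\mathrm{OPT}$.

For each $\sigma$, we find the best such solution by recursion. At a node, try each plan on its menu and solve the two subtrees separately. They are independent once the plans of their ancestors are fixed. If all menus have size at most $P$, this takes time $N^{O(1)}(2P)^{O(\log(\kappa T/\varepsilon))}$. Finally, apply Lemma 2.2(a). ∎

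## 5. Conclusion

We have shown that unit commitment with start-up costs, minimum up times, hard capacities and convex generation costs admits approximation schemes, and that the idling ratio governs the effect of minimum down times. For polynomially bounded data, a polylogarithmic ratio allows a quasi-polynomial scheme. A polynomial ratio rules out every constant-factor approximation in quasi-polynomial time, unless NP has quasi-polynomial algorithms.

Our results leave three questions open. First, we do not obtain polynomial time for an arbitrary price spread, or for long down times which must be respected exactly. Second, the model omits ramping limits, transmission constraints and initial conditions, and it requires the last run of a unit to respect its minimum up time. Third, the exponents are far too large for computation, and we do not know whether the decomposition by time scales can speed up practical methods such as the outer approximation of [7].

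## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 1.4: Limits of Approximability

In 3-Partition, we are given $3m$ integers $u_i\in(A/4,A/2)$ with sum $mA$. We must decide whether they can be split into $m$ groups of sum $A$. This is NP-complete even when $A$ is polynomial in $m$ [12]. In parts (a) and (b), these integers are the capacities. In all three parts, $c_i=1$, $s_i=0$ and $g_i=0$.

(a) Let $T=6m-1$, $L_i=2m$ and $\ell_i=1$. The demand is $(m-1)A$ in the $m$ *valleys* $2m+1,2m+3,\dots,4m-1$, and $mA$ elsewhere. Every unit must be on outside the valleys. A unit may be off in any one valley. It cannot be off in two, since a run between them would be too short.

The units which are off in a valley have total capacity at most $A$. Hence $\mathrm{OPT}=3m(T-1)$ if a partition exists, and $\mathrm{OPT}\ge3m(T-1)+1$ otherwise. A fully polynomial scheme would distinguish these cases.

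(b) Let $W=\lceil(3m^2)^{1/\varepsilon}\rceil$, $T=mW$, $L_i=1$ and $\ell_i=T$. Then $\kappa=T$, and every unit has at most one run. The demand is $A$ in the *peaks* $W,2W,\dots,mW$, and zero elsewhere.

If a partition exists, then $\mathrm{OPT}\le3m$. Otherwise, some unit must be on in two peaks, since $m$ disjoint groups of capacity at least $A$ would form a partition. In that case $\mathrm{OPT}>W$. The ratio between the two cases exceeds $W/(3m)=T/(3m^2)\ge T^{1-\varepsilon}$.

(c) Take a set cover instance with ground set $[T]$ and sets $E_i$. Give unit $i$ capacity $1$ in the periods of $E_i$ and capacity $0$ elsewhere. Let $L_i=T$, $\ell_i=1$ and $D_t=1$. Feasible solutions are exactly the set covers, and each chosen set costs $T$. Approximating set cover within $(1-\varepsilon)\ln T$ is NP-hard [8]. ∎
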